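\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cpsi}{\underline{\psi}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Efficiency of Valid Inferential Models:\\ Exact Choquet Risk, and a Local Asymptotic Minimax Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

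\begin{document}
\maketitle

\begin{abstract}
Choquet risk measures the efficiency of a valid possibility contour by the expected worst penalty over its $\alpha$-cuts, averaged over $\alpha$. This paper determines the minimax Choquet risk over all valid contours, for location models with a positive symmetric unimodal density and for bowl-shaped penalties. If $\psi(p)$ is the least risk of an equivariant confidence set with coverage $p$, then the minimax risk is the integral of the greatest convex minorant of $\psi$. A randomized contour attains this value, and nonrandomized contours approach it. Analogous results hold with unknown scale and on spheres.

The theorem extends and corrects Raner's result for Gaussian errors and radial penalties. The Gaussian contour is minimax in dimension one for convex penalties. In every dimension $d\ge2$ it is neither minimax nor admissible, and its risk exceeds the minimax risk by a factor that can be arbitrarily close to two, but no larger. For $d\ge3$ and penalties of polynomial growth, a nonrandomized contour is exactly minimax. Finally, we prove the local asymptotic minimax theorem for Choquet risk that Raner left open. In regular models its bound is attained by contours that are valid at every sample size.
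\end{abstract}

\section{Introduction}

Inferential models (IMs) \cite{ML,Martin} offer prior-free degrees of belief with a frequentist guarantee at every sample size. In possibilistic form, their output is a contour whose superlevel sets are confidence regions, one for each confidence level. The guarantee, called validity, is easy to meet by reporting little, so it has to be paired with a measure of informativeness. Raner \cite{Raner} proposed Choquet risk for this purpose. Once a risk has been fixed, one can ask for the best that validity allows. This is the question of the present paper: \textbf{what is the smallest worst-case Choquet risk of a valid possibility contour, and which contour attains it?}

The main result of \cite{Raner} concerns $Z\sim N_d(u,I_d)$ and penalties that increase with the Euclidean distance to $u$. It shows that the Gaussian contour, whose cuts are the usual confidence balls, is best among nonrandomized translation-equivariant valid contours. It goes on to state that this contour is minimax among all valid contours. Two problems are left open there: to find reductions to balls in other geometries, and to prove a local asymptotic minimax theorem for regular models.

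Our contributions are as follows. The first is an exact minimax theorem (Theorem~\ref{thm:main}) that needs neither Gaussian errors nor rotational symmetry. Let $\psi(p)$ be the least expected worst penalty of an equivariant confidence set with coverage $p$, and let $\cpsi$ be its greatest convex minorant. For symmetric unimodal errors and bowl-shaped penalties, the minimax Choquet risk is
\[
V=\int_0^1\cpsi(p)\,dp,
\]
whether or not randomization is allowed. One randomized contour is minimax at all confidence levels at once.

Second, the theorem decides when the Gaussian contour is minimax. Its risk is $\int_0^1\psi$, so it is minimax exactly when $\psi$ is convex. This holds for $d=1$ and convex penalties, and it fails for every $d\ge2$. Thus the equivariant optimality proved in \cite{Raner} stands, but the unrestricted minimax statement does not hold for $d\ge2$. Under squared error, for example, the minimax risk tends to $5/8$ of the Gaussian contour's risk as $d\to\infty$. We also give reductions to balls for arbitrary norms and for spheres, and we show that Student's contour for a normal mean is minimax for convex penalties.

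Third, we prove the local asymptotic minimax theorem (Theorems~\ref{thm:lam} and~\ref{thm:attain}). The Gaussian value $V$ is a lower bound in locally asymptotically normal models. Under classical smoothness conditions it is attained by nonrandomized, exactly valid contours. The risk of the likelihood-ratio IM converges to that of the Gaussian contour, as anticipated in \cite[Section~6.3]{Raner}. This IM is therefore asymptotically minimax for a scalar parameter and a convex penalty, but not for a vector parameter.

The approach rests on the maxitivity of the loss. The expected worst penalty over a set is a submodular function of the set, and this forces the optimal sets at different confidence levels to be nested. The principle is due to Topkis \cite{Topkis}. Bach \cite{Bach} recently used it, together with randomization between two sets, for prediction sets with a submodular size. Here it is combined with a symmetrization that gives all candidate sets a common point, and with a lower bound that uses the same priors at every level.

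The paper is organized as follows. Section~\ref{sec:background} recalls the definitions and earlier work. Section~\ref{sec:theory} constructs the optimal contours. Section~\ref{sec:minimax} proves the finite-sample minimax results, and Section~\ref{sec:compare} compares the Gaussian and minimax contours under power penalties. Section~\ref{sec:lam} contains the asymptotic theory, and Section~\ref{sec:conclusion} concludes. The appendix proves three technical lemmas.

\section{Background: validity and Choquet risk}\label{sec:background}

\subsection{Valid contours and their risk}

A \emph{contour} is a jointly measurable map $(x,\vartheta)\mapsto\pi_x(\vartheta)\in[0,1]$ with $\sup_\vartheta\pi_x(\vartheta)=1$ for every $x$. A \emph{randomized} contour may also depend on a uniform variable independent of the data. The \emph{$\alpha$-cuts} $A_\alpha(x)=\{\vartheta:\pi_x(\vartheta)\ge\alpha\}$ are nested, and they are nonempty for $\alpha<1$. The contour is \emph{valid} if
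\[
P_\theta\{\theta\notin A_\alpha(X)\}\le\alpha\qquad\text{for all $\theta$ and all $\alpha\in[0,1]$.}
\]
For a penalty $\Gamma_\theta(\vartheta)\ge0$, the \emph{cut risk} and the \emph{Choquet risk} of \cite{Raner} are
\[
r_\alpha(\theta,\pi)=\E_\theta\sup_{\vartheta\in A_\alpha(X)}\Gamma_\theta(\vartheta),
\qquad R(\theta,\pi)=\int_0^1r_\alpha(\theta,\pi)\,d\alpha .
\]
The suprema are universally measurable by the projection theorem, and integrals refer to completed measures.

We write $|\cdot|$ for the Euclidean norm, $\vol$ for Lebesgue measure, $\phi$ for the $N_d(0,I_d)$ density, and $Q_M=[-M,M]^d$. The Brunn--Minkowski inequality \cite{Gardner} states that $\vol(A+B)^{1/d}\ge\vol(A)^{1/d}+\vol(B)^{1/d}$ for nonempty convex $A,B\subseteq\R^d$.

\subsection{Efficiency}

\subsubsection*{Finite-sample results}

Classical optimality theory for confidence sets mostly concerns volume at one confidence level; see \cite{Hooper,HC}. Size criteria for whole contours are studied in \cite{Raner,Raner2}. For distance-to-truth penalties, the closest result is \cite[Corollary~4.10 and Proposition~A.1]{Raner}, described above, which is proved by Minkowski symmetrization and Ehrhard's inequality.

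The passage from equivariant optimality to minimaxity in that result uses the Hunt--Stein method \cite{Kiefer}. This method produces \emph{randomized} equivariant rules, whereas the geometric argument covers nonrandomized ones. The difference matters because a randomized set needs the nominal coverage only on average over the randomization. It may mix a set of lower coverage with one of higher coverage, and this is the origin of the convex minorant below.

\subsubsection*{Asymptotic results}

Martin and Williams \cite{MW} showed that the likelihood-ratio IM contour merges locally with a Gaussian contour. That theorem gives neither convergence of risks nor a lower bound for competing procedures. For estimators, such a bound is the local asymptotic minimax theorem of H\'ajek and Le Cam \cite{Hajek}. Beran and Millar \cite{BM} developed an asymptotic minimax theory for confidence balls at a single level, with a loss based on the largest distance from the ball to the truth. The bounds below allow cuts of arbitrary shape and random size, and treat all levels together.

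\section{Theory}\label{sec:theory}

Consider the location model
\[
Z=u+W,\qquad \Gamma_u(v)=\gamma(v-u),\qquad u,v\in\R^d,
\]
where $W$ has law $\mu$. We assume the following.
\begin{itemize}
\item[(A)] The law $\mu$ has an even density $f:\R^d\to(0,\infty)$ whose superlevel sets are convex. The function $\gamma:\R^d\to[0,\infty)$ is even, and its sublevel sets $H_t=\{\gamma\le t\}$ are closed and convex.
\end{itemize}

\subsection{The coverage--risk frontier}

For a nonempty Borel set $A$, the equivariant confidence set $Z-A$ has coverage $\mu(A)$ and cut risk
\begin{equation}\label{eq:J}
J(A):=\E\sup_{a\in A}\gamma(W-a)=\int_0^\infty\{1-\mu(E_t(A))\}\,dt,
\qquad E_t(A):=\{w:w-A\subseteq H_t\}.
\end{equation}
The sets $E_t(A)$ are closed and convex.

\begin{definition}[Frontier]
The \emph{frontier} is the nondecreasing function
\[
\psi(p)=\inf\{J(A):A\ne\varnothing,\ \mu(A)\ge p\},\qquad p\in[0,1].
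\]
Its greatest convex minorant is denoted by $\cpsi$, and $V=\int_0^1\cpsi(p)\,dp$.
\end{definition}

We assume throughout that $\int_0^1\psi<\infty$. Let $\mathcal K$ be the class of nonempty closed convex sets $K$ with $K=-K$. Every member of $\mathcal K$ contains the origin. The first lemma reduces the frontier to this class. It combines the symmetrization of the sets $E_t(A)$ in \cite{Raner} with Anderson's slicing of a unimodal density \cite{Anderson}.

\begin{lemma}\label{lem:sym}
For every nonempty Borel set $A$ there is $K\in\mathcal K$ with $\mu(K)\ge\mu(A)$ and $J(K)\le J(A)$.
\end{lemma}

\begin{proof}
For convex $C$ put $C^s=\frac12(C-C)$. If $H$ is convex and symmetric, then $C^s\cap H\supseteq(C\cap H)^s$, so Brunn--Minkowski gives $\vol(C^s\cap H)\ge\vol(C\cap H)$. Taking $H=\{f>t\}$ and integrating over $t$ yields $\mu(C^s)\ge\mu(C)$.

Replacing $A$ by its closed convex hull does not change the sets $E_t(A)$, so assume that $A$ is closed and convex. Let $K$ be the closure of $A^s$. Then $\mu(K)\ge\mu(A)$. For $w,w'\in E_t(A)$ and $a,a'\in A$,
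\[
\tfrac12(w-w')-\tfrac12(a-a')=\tfrac12(w-a)-\tfrac12(w'-a')\in H_t .
\]
Hence $E_t(A)^s\subseteq E_t(K)$ and $\mu(E_t(K))\ge\mu(E_t(A))$. Now use \eqref{eq:J}.
\end{proof}

Give $\mathcal K$ the topology of Painlev\'e--Kuratowski convergence. Thus $K_n\to K$ means that every point of $K$ is a limit of points $a_n\in K_n$, and that every cluster point of any sequence $a_n\in K_n$ lies in $K$. The closed subsets of $\R^d$ form a compact metrizable space in this topology \cite[Chapter~4]{RW}, and $\mathcal K$ is a closed subspace. By Fatou's lemma, $J$ is lower semicontinuous and $\mu$ is upper semicontinuous on $\mathcal K$.

It follows that the infimum defining $\psi(p)$ is attained in $\mathcal K$, and that $\psi$ is lower semicontinuous, hence left-continuous. Also $\psi(0)=J(\{0\})$ and $\psi(1)=J(\R^d)$. As for any lower semicontinuous function from $[0,1]$ to $[0,\infty]$, the convex minorant is continuous into $[0,\infty]$, is the supremum of the affine minorants of $\psi$, and satisfies
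\begin{equation}\label{eq:two}
\cpsi(p)=\min\{t\psi(a)+(1-t)\psi(b):a,b,t\in[0,1],\ ta+(1-t)b=p\}.
\end{equation}
Since $\psi$ is nondecreasing, so is $\cpsi$, and affine minorants of nonnegative slope suffice. The next lemma turns such a minorant into an inequality for a bounded loss. It drives both the finite-sample and the asymptotic lower bound.

\begin{lemma}\label{lem:dual}
Let $c+\lambda p\le\psi(p)$ on $[0,1]$, with $\lambda\ge0$, and let $\eps>0$. There are finite $\tau$ and $N$ such that the loss
\[
\ell(C,u)=\sup_{v\in C}\min\{\gamma(v-u),\tau\}+\lambda\mathbf 1\{u\notin C\}
\]
satisfies, for every $z$ and every nonempty Borel set $C$,
\[
\int_{Q_N}\ell(C,z-w)f(w)\,dw\ge c+\lambda-2\eps .
\]
\end{lemma}

\begin{proof}
Let $J_\tau$ be the functional \eqref{eq:J} for the penalty $\min\{\gamma,\tau\}$, which also satisfies (A). On the compact space $\mathcal K$, the lower semicontinuous functions $J_\tau-\lambda\mu$ increase to $J-\lambda\mu\ge c$. Hence $J_\tau-\lambda\mu>c-\eps$ on $\mathcal K$ for some $\tau$. By Lemma~\ref{lem:sym} this holds for all nonempty Borel sets. With $A=z-C$ we get
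\[
\int\ell(C,z-w)f(w)\,dw=J_\tau(A)+\lambda\{1-\mu(A)\}\ge c+\lambda-\eps .
\]
Choose $N$ so that $(\tau+\lambda)\mu(Q_N^c)\le\eps$.
\end{proof}

\subsection{Nestedness of the optimal sets}

Let $(a_j,b_j)$, $j=1,2,\dots$, be the maximal open subintervals of $(0,1)$ on which $\cpsi$ is affine. We call them \emph{plateau intervals}. They are disjoint, there may be none, and $\cpsi(b_j)<\infty$ for each of them. Let $\mathcal E$ be the complement of their union in $[0,1]$.

\begin{proposition}\label{prop:nested}
There are sets $K_p\in\mathcal K$, $p\in\mathcal E$, increasing in $p$, with $K_0=\{0\}$, $K_1=\R^d$, and
\[
\mu(K_p)=p,\qquad J(K_p)=\psi(p)=\cpsi(p).
\]
\end{proposition}

\begin{proof}
The claims for $p=0$ and $p=1$ follow from \eqref{eq:two}. Let $p\in\mathcal E\cap(0,1)$. If the minimum in \eqref{eq:two} were attained with $a<p<b$, then $\cpsi$ would be affine on $[a,b]$, which is excluded. So $\cpsi(p)=\psi(p)$. Choose $K_p\in\mathcal K$ attaining $\psi(p)$. If $p'=\mu(K_p)>p$, then $\cpsi(p')\le J(K_p)=\cpsi(p)$. The convex nondecreasing function $\cpsi$ would then be constant on $[0,p']$, which is again excluded. Thus $\mu(K_p)=p$.

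Now let $0<p<p'<1$ lie in $\mathcal E$, and put $K=K_p$, $K'=K_{p'}$ and $s=\mu(K\setminus K')$. The set $K\cap K'$ is nonempty. The supremum of a function over $K\cup K'$ is the larger of its suprema over $K$ and $K'$, and its supremum over $K\cap K'$ is at most the smaller. Therefore
\[
\cpsi(p-s)+\cpsi(p'+s)\le J(K\cap K')+J(K\cup K')\le J(K)+J(K')=\cpsi(p)+\cpsi(p').
\]
Suppose that $s>0$. The left side is the sum of the values at $p$ and $p'$ of the chord of $\cpsi$ over $[p-s,p'+s]$. So $\cpsi$ meets this chord at the interior point $p$ and is affine on the whole interval, contrary to $p\in\mathcal E$. Hence $s=0$. Since $f>0$, the open null set $(\operatorname{int}K)\setminus K'$ is empty. A closed convex set of positive measure is the closure of its interior, so $K\subseteq K'$.
\end{proof}

\subsection{Plateau contours}

It remains to assign sets to the levels inside the plateau intervals. We use only the two sets at the endpoints, and switch from one to the other at a variable level.

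\begin{definition}[Plateau contour]\label{def:plateau}
Let $\xi=(\xi_j)$ be numbers in $[0,1]$. Put $C_p^\xi=K_p$ for $p\in\mathcal E$. For $p=a_j+t(b_j-a_j)$ with $0<t<1$, put
\[
C_p^\xi=\begin{cases}K_{b_j},&\xi_j\le t,\\ K_{a_j},&\xi_j>t.\end{cases}
\]
The \emph{plateau contour} is $\pi^\xi_z(v)=\sup\{1-p:p\in[0,1],\ z-v\in C_p^\xi\}$.
\end{definition}

The sets $C_p^\xi$ increase in $p$. The supremum may therefore be restricted to rational $p$, and the contour is jointly measurable. It equals one at $v=z$. Its cuts are closed and convex, and it is constant on each shell $z-D_j$, where $D_j=K_{b_j}\setminus K_{a_j}$. Write $G_p(w)=\sup_{a\in K_p}\gamma(w-a)$.

\begin{lemma}\label{lem:plateau}
Let the $\xi_j$ be measurable functions of $Z$ and of an independent randomization. The plateau contour is valid if
\begin{equation}\label{eq:valid}
P_u\{\xi_j\le t\mid W\in D_j\}\ge t\qquad\text{for all $j$, $u$ and $t\in(0,1)$.}
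\end{equation}
Its risk is
\begin{equation}\label{eq:risk}
R(u,\pi^\xi)=V+\sum_j(b_j-a_j)\,\E_u\bigl[(\tfrac12-\xi_j)\{G_{b_j}(W)-G_{a_j}(W)\}\bigr].
\end{equation}
\end{lemma}

\begin{proof}
For $p<p'$ we have $z-C_p^\xi\subseteq A_{1-p}(z)\subseteq z-C_{p'}^\xi$. The coverage of $Z-C_p^\xi$ is $p$ for $p\in\mathcal E$. For $p=a_j+t(b_j-a_j)$ it is $a_j+P_u\{W\in D_j,\ \xi_j\le t\}$, which is at least $p$ under \eqref{eq:valid}. This proves validity.

A monotone function has at most countably many jumps. So, for each realization, the worst penalties over $A_{1-p}(z)$ and over $z-C_p^\xi$ agree for almost every $p$. The levels $p\in\mathcal E$ contribute $\int_{\mathcal E}\cpsi$ to the risk. The $j$th interval contributes the expectation of
\[
(b_j-a_j)\{\xi_jG_{a_j}+(1-\xi_j)G_{b_j}\}
=(b_j-a_j)\{\tfrac12(G_{a_j}+G_{b_j})+(\tfrac12-\xi_j)(G_{b_j}-G_{a_j})\}.
\]
The first term on the right has expectation $\int_{a_j}^{b_j}\cpsi$, because $\cpsi$ is affine there.
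\end{proof}

\section{Optimality over all valid contours}\label{sec:minimax}

\subsection{Minimax Choquet risk}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \textup{(A)} and $\int_0^1\psi<\infty$, and let $V=\int_0^1\cpsi$.
\begin{enumerate}
\item[(a)] Every valid contour $\pi$, randomized or not, has $\sup_uR(u,\pi)\ge V$.
\item[(b)] If all $\xi_j$ equal one uniform variable independent of $Z$, the plateau contour is valid and has constant risk $V$.
\item[(c)] For every $\eps>0$ there is a nonrandomized valid contour, with closed convex cuts, whose risk is at most $V+\eps$ at every $u$.
\end{enumerate}
Consequently $\inf_\pi\sup_uR(u,\pi)=V$, over randomized and over nonrandomized valid contours alike.
\end{theorem}

\begin{proof}
For (a), fix $\alpha\in(0,1)$ and take $c,\lambda,\eps,\ell,N$ as in Lemma~\ref{lem:dual}. Validity gives $r_\alpha(u,\pi)+\lambda\alpha\ge\E_u\ell(A_\alpha(Z),u)$. Let $M>N$. If $z\in Q_{M-N}$ and $w\in Q_N$, then $z-w\in Q_M$. By Tonelli's theorem,
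\begin{align*}
\int_{Q_M}\E_u\ell(A_\alpha(Z),u)\,du
&\ge\E\int_{Q_{M-N}}\int_{Q_N}\ell(A_\alpha(z),z-w)f(w)\,dw\,dz\\
&\ge\vol(Q_{M-N})(c+\lambda-2\eps),
\end{align*}
where $\E$ averages over the randomization. Divide by $\vol(Q_M)$ and let $M\to\infty$. Then let $\eps\to0$ and take the supremum over affine minorants. This gives
\begin{equation}\label{eq:level}
\liminf_{M\to\infty}\frac1{\vol(Q_M)}\int_{Q_M}r_\alpha(u,\pi)\,du\ge\cpsi(1-\alpha).
\end{equation}
The averaging measures do not depend on $\alpha$, so Fatou's lemma in $\alpha$ proves (a).

Part (b) is immediate from Lemma~\ref{lem:plateau}.

For (c), apply Lemma~\ref{lem:purify} for each $j$, with $\kappa=0$,
\[
k=\frac{f\mathbf 1_{D_j}}{b_j-a_j},\qquad m_u(z)=\{G_{b_j}(z-u)-G_{a_j}(z-u)\}f(z-u).
\]
Here the $m_u$ are the translates of one integrable function. We obtain Borel functions $\xi_j(Z)$ that satisfy \eqref{eq:valid} and make each expectation in \eqref{eq:risk} at most $\eps$. Since $\sum_j(b_j-a_j)\le1$, the claim follows.
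\end{proof}

\begin{remark}\label{rem:level}
The proof of \eqref{eq:level} uses only one cut. Hence $\cpsi(p)$ is the minimax cut risk among all nonempty confidence sets with coverage $p\in(0,1)$, and the set $Z-C_p^\xi$ from (b) attains it. Requiring the sets to be nested costs nothing.
\end{remark}

\subsection{The cost of equivariance}

A nonrandomized contour is \emph{equivariant} if $\pi_{z+t}(v+t)=\pi_z(v)$ for all $z,v,t$. Its cuts have the form $z-A$. If it is valid, its risk is therefore constant and at least $\int_0^1\psi$. The next result compares this bound with $V$.

\begin{corollary}\label{cor:gap}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:half}
\frac12\Bigl\{\psi(0)+\int_0^1\psi\Bigr\}\le V\le\int_0^1\psi,
\end{equation}
with equality on the right if and only if $\psi$ is convex.

Suppose in addition that $d\ge2$, that $\gamma$ is continuous, and that $H_t$ is bounded for some $t>\gamma(0)$. Then $\psi$ is not convex, and one plateau interval has the form $(0,p_0)$. Moreover, a single nonrandomized valid contour has maximal risk strictly below the risk of every nonrandomized equivariant valid contour.
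\end{corollary}

\begin{proof}
The statement about equality follows because $\psi$ and $\cpsi$ are left-continuous. Write $\psi(p)=\psi(0)+\int_{[0,1)}\mathbf 1\{s<p\}\,d\psi(s)$. As a function of $p$, the indicator dominates the convex function $(p-s)_+/(1-s)$, whose integral is half as large. This proves the left inequality.

For the second part, choose $\gamma(0)<t_1<t_2$ with $H_{t_2}$ bounded. By continuity, $\vol(H_{t_1})>0$. By (A), $f\le f(0)$, and on a simplex containing $H_{t_2}$ the density is at least its minimum over the vertices, which is positive. Let $K\in\mathcal K$ have $\mu(K)\ge p$, so that $\vol(K)\ge p/f(0)$. For every $t$ we have $E_t(K)\subseteq H_t=E_t(\{0\})$ and $E_t(K)-K\subseteq H_t$. Brunn--Minkowski gives
\[
\vol(E_t(K))^{1/d}\le\bigl(\vol(H_t)^{1/d}-\{p/f(0)\}^{1/d}\bigr)_+,\qquad t\in[t_1,t_2].
\]
Thus $\mu(H_t)-\mu(E_t(K))\ge c\,p^{1/d}$ for these $t$ and all small $p$, with a constant $c>0$. By \eqref{eq:J},
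\[
\psi(p)-\psi(0)\ge c(t_2-t_1)p^{1/d}.
\]
Convexity, on the other hand, gives $\cpsi(p)-\psi(0)\le2p\,\psi(1/2)$ for $p\le1/2$. As $d\ge2$, we have $\cpsi<\psi$ on some interval $(0,\eta)$. By Proposition~\ref{prop:nested} this interval misses $\mathcal E$, so it lies in one plateau interval. Finally, apply Theorem~\ref{thm:main}(c) with $\eps<\int_0^1\psi-V$.
\end{proof}

\subsection{Radial models and the Gaussian contour}

Call the model \emph{radial} if $f(w)=f_0(\|w\|)$ and $\gamma(w)=h(\|w\|)$ for some norm, where $f_0$ is positive and nonincreasing and $h\ge0$ is continuous, nondecreasing and nonconstant. Put
\[
B_r=\{w:\|w\|\le r\},\qquad F(r)=\mu(B_r),\qquad g(r)=\E\,h(r+\|W\|).
\]
The \emph{natural contour} is $\pi_z^\star(v)=1-F(\|v-z\|)$. For $f=\phi$ and the Euclidean norm it is the Gaussian contour.

In radial models the frontier is explicit. In the Euclidean case, the volume inequality used below is Bezdek's inequality for intersections of congruent balls \cite{Bezdek}. Its derivation from Brunn--Minkowski is also known; see \cite[Lemma~1.16]{AF}.

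\begin{proposition}\label{prop:ball}
In a radial model, $\psi(p)=g(F^{-1}(p))$ for $0\le p<1$, and one may take $K_p=B_{F^{-1}(p)}$.
\end{proposition}

\begin{proof}
The ball $B_r$ has $\mu(B_r)=F(r)$ and $J(B_r)=g(r)$, so it suffices to bound $J(K)$ from below for $K\in\mathcal K$ with $\mu(K)\ge p$. If $K$ is unbounded, then $J(K)=\sup h$ and there is nothing to prove. Otherwise choose $r$ with $\vol(K)=\vol(B_r)$. Since $f_0$ is nonincreasing, centred balls maximize $\mu$ among sets of given volume. Hence $F(r)\ge p$.

The convex set $E=\{w:\sup_{a\in K}\|w-a\|\le t\}$ satisfies $E-K\subseteq B_t$. By Brunn--Minkowski it is empty for $t<r$, and $\vol(E)\le\vol(B_{t-r})$ for $t\ge r$. Therefore $\mu(E)\le P\{r+\|W\|\le t\}$ for all $t$. So $\sup_{a\in K}\|W-a\|$ is stochastically at least $r+\|W\|$, and $J(K)\ge g(r)\ge g(F^{-1}(p))$.
\end{proof}

\begin{corollary}\label{cor:radial}
In a radial model, the natural contour is best among nonrandomized equivariant valid contours. Its risk is $\int_0^1\psi=\E\,h(\|W\|+\|W'\|)$, where $W'$ is an independent copy of $W$. Suppose that this risk is finite. Then it is at most $2V$, and $\pi^\star$ is minimax among all valid contours if and only if $g\circ F^{-1}$ is convex. In particular:
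\begin{enumerate}
\item[(a)] if $d=1$ and $h$ is convex, then $\pi^\star$ is minimax;
\item[(b)] if $d\ge2$, then $\pi^\star$ is neither minimax nor admissible, even among nonrandomized valid contours.
\end{enumerate}
\end{corollary}

\begin{proof}
For $d=1$ the function $F$ is concave, so $F^{-1}$ is convex. If $h$ is convex, then $g$ is convex and nondecreasing, and so $g\circ F^{-1}$ is convex. Everything else follows from Theorem~\ref{thm:main}, Corollary~\ref{cor:gap} and Proposition~\ref{prop:ball}.
\end{proof}

Theorem~\ref{thm:main}(c) loses an $\eps$ when the randomization is removed. For Gaussian errors in three or more dimensions, the Stein effect pays for this loss.

\begin{theorem}\label{thm:stein}
Consider the radial model with $f=\phi$, the Euclidean norm, $d\ge3$, and $h$ of at most polynomial growth. There is a nonrandomized valid contour with $R(u,\pi)<V$ for every $u$. It is exactly minimax.
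\end{theorem}

\begin{proof}
By Corollary~\ref{cor:gap} we may label the plateau intervals so that $(a_1,b_1)=(0,p_0)$. The set $K_{p_0}$ contains a neighbourhood of the origin. Put $\omega(u)=(1+|u|^2)^{-1}$. Lemma~\ref{lem:stein} gives $c>0$ and a continuous map $\delta$ such that $z-\delta(z)\in K_{p_0}\cap B_1$ and
\[
\E_uh(|\delta(Z)-u|)\le\psi(0)-c\,\omega(u).
\]
In Definition~\ref{def:plateau}, replace $K_0=\{0\}$ by $\{z-\delta(z)\}$. The sets remain nested, and the contour now equals one at $\delta(z)$. Condition \eqref{eq:valid} still ensures validity, since $K_0$ contributed no coverage. In \eqref{eq:risk}, the variable $G_0(W)$ is replaced by $h(|\delta(Z)-u|)$, and $V$ is replaced by a quantity that is at most $V-\frac12p_0c\,\omega(u)$.

Choose the $\xi_j$ as in the proof of Theorem~\ref{thm:main}(c), with this replacement made in $m_u$, but now with $\kappa=1$ and $\eps=p_0c/4$. Lemma~\ref{lem:purify} applies because each $m_u(z)$ is continuous in $u$ and is bounded by a polynomial in $|z-u|$ times $\phi(z-u)$. We get $R(u,\pi)\le V-\frac14p_0c\,\omega(u)$. By Theorem~\ref{thm:main}(a), the supremum of the risk is $V$.
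\end{proof}

\subsection{Other transitive models}

The method is not confined to translations. First let the scale be unknown. We observe $Z=u+\sigma W$ and $S=\sigma T$, where $T>0$ is independent of $W$ and has a density. A contour for $u$ must be valid under every $(u,\sigma)$, and the penalty is $\gamma((v-u)/\sigma)$. Keep assumption (A) on $f$ and $\gamma$. The confidence set $Z-SA$ has coverage $P\{W/T\in A\}$ and cut risk $\E\sup_{a\in A}\gamma(W-Ta)$. Define the frontier with these two functionals in place of $\mu$ and $J$.

\begin{proposition}\label{prop:scale}
Theorem~\ref{thm:main} holds in the location--scale model, with suprema over $(u,\sigma)$ and with the plateau contour evaluated at $(z-v)/s$ in place of $z-v$.
\end{proposition}

\begin{proof}
The symmetrization in Lemma~\ref{lem:sym} commutes with dilations, so that lemma holds conditionally on $T$. The law of $W/T$ is absolutely continuous and charges every nonempty open set. The proofs of Section~\ref{sec:theory} therefore carry over, with $G_p=\sup_{a\in K_p}\gamma(W-Ta)$ and with $W/T\in D_j$ in \eqref{eq:valid}. This gives (b).

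For (c), let $\xi_j$ be a function of $\log S=\log\sigma+\log T$, and use Lemma~\ref{lem:purify} in dimension one. Take $k$ to be the conditional density of $\log T$ given $W/T\in D_j$. Take the $m_u$ to be the translates of the density of the finite measure $\E[(G_{b_j}-G_{a_j})\mathbf 1\{\log T\in\cdot\,\}]$.

For (a), let $\ell(C,u,\sigma)$ be the loss of Lemma~\ref{lem:dual} with the scaled penalty. That lemma now reads
\[
\E\bigl[\ell(C,z-sW/T,s/T)\,\mathbf 1\{W/T\in Q_N,\ |\log T|\le N\}\bigr]\ge c+\lambda-2\eps
\]
for all $C,z,s$. Average the risk uniformly over $(u,\log\sigma)\in Q_{e^{2M}}\times[-M,M]$. For fixed $(W,T)$, the map $(u,\log\sigma)\mapsto(z,\log s)$ preserves Lebesgue measure. On the event in the display, the image of the box contains $Q_{e^{2M}-Ne^M}\times[-M+N,M-N]$, whose volume relative to the box tends to one. The proof of Theorem~\ref{thm:main}(a) now applies.
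\end{proof}

\begin{example}[Normal mean with unknown variance]
For $d=1$ the class $\mathcal K$ consists of symmetric intervals. With $\gamma(w)=h(|w|)$ we thus have $\psi=g\circ F^{-1}$, where $F(r)=P\{|W|\le rT\}$ is concave and $g(r)=\E\,h(rT+|W|)$. For convex $h$ the frontier is convex, so the contour $1-F(|v-z|/s)$ is minimax whenever its risk is finite. For a normal sample this is the two-sided Student $p$-value function. Under the penalty $(v-u)^2/\sigma^2$ its risk is finite for sample sizes $n\ge4$. It was compared by simulation with one competitor in \cite[Example~5.2]{Raner}. We see that it is minimax among all valid contours for the mean.
\end{example}

Next let data and parameter lie on a sphere, with geodesic distance $\Delta$ scaled so that antipodes are at distance one. Suppose that $Z$ has density $f_0(\Delta(z,u))$ with respect to the uniform law, where $f_0$ is positive and nonincreasing, as in the von Mises--Fisher model. Let the penalty be $h(\Delta(v,u))$, with $h\ge0$ continuous and nondecreasing. Let $F$ be the distribution function of $\Delta(Z,u)$, and put
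\[
g(r)=\E_u\,h(\min\{1,r+\Delta(Z,u)\}),\qquad\psi=g\circ F^{-1}.
\]

\begin{proposition}
On the sphere, the minimax Choquet risk over possibly randomized valid contours is $\int_0^1\cpsi$. It is attained by a plateau contour whose cuts are caps centred at $Z$.
\end{proposition}

\begin{proof}
The cap of radius $r$ about $Z$ has coverage $F(r)$ and cut risk $g(r)$. The upper bound follows as in Lemma~\ref{lem:plateau}.

For the lower bound, give $u$ the uniform prior, so that its posterior density is $f_0(\Delta(z,\cdot))$. Let $C$ be the closure of a cut, and let $r$ be the radius of a cap of the same area. The posterior probability $P$ of $C$ is at most $F(r)$. For $0<t\le1$, the set $\{u:\max_{v\in C}\Delta(u,v)<t\}$ is the antipodal image of the complement of the closed $(1-t)$-neighbourhood of $C$. The spherical isoperimetric inequality \cite{Gardner} says that caps minimize the area of such neighbourhoods among nonempty closed sets of given area. So this set has at most the area of a cap of radius $(t-r)_+$, and its posterior probability is at most $F((t-r)_+)$. The posterior expected worst penalty is thus at least $g(r)\ge\cpsi(P)$. Validity gives $\E P\ge1-\alpha$. By Jensen's inequality the prior average of $r_\alpha$ is at least $\cpsi(1-\alpha)$. Integrate over $\alpha$.
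\end{proof}

\section{Direct comparisons under power penalties}\label{sec:compare}

For Gaussian errors and $h(r)=r^q$, the minimax contour and the size of the improvement can be described explicitly. Here $F'(r)$ is proportional to $r^{d-1}e^{-r^2/2}$, and $\psi'(F(r))=g'(r)/F'(r)$. Hence $\psi''(F(r))$ has the sign of
\begin{equation}\label{eq:sign}
\frac{rg''(r)}{g'(r)}+r^2-(d-1).
\end{equation}

\begin{example}[When the Gaussian contour is minimax]
Let $d=1$ and $0<q<1$. As $r\downarrow0$, $g'(r)$ has a finite positive limit, while $g''(r)=q(q-1)\E(r+|W|)^{q-2}\to-\infty$. So \eqref{eq:sign} is negative for small $r$. Together with Corollary~\ref{cor:radial}, this shows that the Gaussian contour is minimax for $h(r)=r^q$ if and only if $d=1$ and $q\ge1$.
\end{example}

\begin{example}[The minimax contour]
Let $d\ge2$ and $q\ge1$. As a function of $\log r$, the derivative $g'(r)=q\,\E(r+|W|)^{q-1}$ is a mixture of log-convex functions, hence log-convex. So \eqref{eq:sign} is strictly increasing, from $-(d-1)$ to $\infty$. The frontier is first strictly concave and then strictly convex, and it tends to infinity at $p=1$. There is exactly one plateau interval $(0,p_0)$, where $p_0=F(r_0)$ and $r_0>0$ solves the tangency equation
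\[
F(r_0)g'(r_0)=F'(r_0)\{g(r_0)-g(0)\}.
\]
With $\xi$ uniform on $(0,1)$, the minimax contour of Theorem~\ref{thm:main}(b) is
\[
\pi_z^\xi(v)=\begin{cases}1,&v=z,\\ 1-\xi p_0,&0<|v-z|\le r_0,\\ 1-F(|v-z|),&|v-z|>r_0.\end{cases}
\]
By Remark~\ref{rem:level}, the usual confidence ball with coverage $p\in(0,1)$ is minimax for the cut risk exactly when $p\ge p_0$. The whole gain arises at lower confidence levels. For $d=q=2$, numerical evaluation gives $r_0\approx1.24$, $p_0\approx0.54$ and $V\approx7.00$, against $7.14$ for the Gaussian contour.
\end{example}

\begin{example}[High dimension]
Fix $q>0$ and let $d\to\infty$. Since $|W|/\sqrt d\to1$ in every $L^k$ with $k<\infty$, we have $d^{-q/2}\psi(0)\to1$, while $d^{-q/2}\psi\to2^q$ pointwise on $(0,1)$ and in $L^1(0,1)$. For each $b<1$,
\[
V\le\tfrac b2\{\psi(0)+\psi(b)\}+\int_b^1\psi .
\]
Letting $d\to\infty$ and then $b\to1$, and using \eqref{eq:half} for the reverse bound, gives
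\[
\frac{V}{R(u,\pi^\star)}\longrightarrow\frac12+2^{-q-1}.
\]
The limit is $5/8$ for squared error. Since $q$ is arbitrary, the factor two in Corollary~\ref{cor:radial} cannot be reduced.
\end{example}

\section{Asymptotic minimaxity under Fisher--Rao local loss}\label{sec:lam}

In this section $F$, $\psi$ and $V$ refer to the radial model with $f=\phi$ and $\gamma(w)=h(|w|)$. Consider dominated models $\{P_{n,\theta}:\theta\in\Theta\}$ with jointly measurable densities, where $\Theta\subseteq\R^d$ is Borel. Let $\theta_0$ be an interior point with positive definite information matrix $\mathcal I(\theta_0)$, and put
\[
\theta_{n,u}=\theta_0+n^{-1/2}\mathcal I(\theta_0)^{-1/2}u .
\]
The penalty is $h(\sqrt n\,\Delta(\theta,\vartheta))$ for a Borel function $\Delta\ge0$, and $R_n$ denotes the Choquet risk. We assume:
\begin{itemize}
\item[(D)] As $\theta,\vartheta\to\theta_0$, $\Delta(\theta,\vartheta)=\{1+o(1)\}|\mathcal I(\theta_0)^{1/2}(\vartheta-\theta)|$. For some $c>0$, we have $\Delta(\theta,\vartheta)\ge c\min\{1,|\vartheta-\theta|\}$ for all $\theta$ near $\theta_0$ and all $\vartheta$.
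\end{itemize}
The intrinsic penalties of \cite[Section~6.2]{Raner} correspond to taking for $\Delta$ the square root of a suitably normalized divergence.

\subsection{The lower bound}

Let $L_n(u)$ be the density of the absolutely continuous part of $P_{n,\theta_{n,u}}$ with respect to $P_{n,\theta_0}$. The model is \emph{locally asymptotically normal} at $\theta_0$ if there are statistics $Z_n$ such that, under $P_{n,\theta_0}$, $Z_n$ converges in law to $N_d(0,I_d)$ and $L_n(u)-\phi(Z_n-u)/\phi(Z_n)\to0$ in probability for every $u$.

\begin{theorem}\label{thm:lam}
Assume local asymptotic normality and \textup{(D)} at $\theta_0$. Every sequence of valid contours $\pi_n$, randomized or not, satisfies
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{u\in Q_M}R_n(\theta_{n,u},\pi_n)\ge V .
\]
\end{theorem}

\begin{proof}
Fix $\alpha\in(0,1)$, take $c,\lambda,\eps,\tau,\ell,N$ as in Lemma~\ref{lem:dual}, and let $M>N$. Let $C_n=\{v:\theta_{n,v}\in A_\alpha\}$ be the cut of $\pi_n$ in local coordinates. The function $h_\tau=\min\{h,\tau\}$ is continuous and has a finite limit at infinity. Hence
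\[
h_\tau(\sqrt n\,\Delta(\theta_{n,u},\theta_{n,v}))-h_\tau(|v-u|)\to0
\]
uniformly over $u\in Q_M$ and all $v$ with $\theta_{n,v}\in\Theta$. Indeed, the first part of (D) covers bounded $v$, and by the second part both arguments are large when $|v|$ and $n$ are large. By validity,
\[
\int_{Q_M}\{r_\alpha(\theta_{n,u},\pi_n)+\lambda\alpha\}\,du
\ge\E_{\theta_0}\Bigl[\mathbf 1\{Z_n\in Q_{M-N}\}\int_{Q_M}\ell(C_n,u)L_n(u)\,du\Bigr]-o(1).
\]
For $Z_n\in Q_{M-N}$ and $u\in Q_M$, the positive part of $\phi(Z_n-u)/\phi(Z_n)-L_n(u)$ is bounded by a constant. It tends to zero in probability for each $u$. Since $\ell$ is bounded and nonnegative, the inequality remains true with $\phi(Z_n-u)/\phi(Z_n)$ in place of $L_n(u)$. By Lemma~\ref{lem:dual}, the right side is then at least
\[
(c+\lambda-2\eps)\,\E_{\theta_0}\frac{\mathbf 1\{Z_n\in Q_{M-N}\}}{\phi(Z_n)}-o(1)
\longrightarrow(c+\lambda-2\eps)\vol(Q_{M-N}).
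\]
As in \eqref{eq:level}, it follows that
\[
\liminf_{M\to\infty}\liminf_{n\to\infty}\frac1{\vol(Q_M)}\int_{Q_M}r_\alpha(\theta_{n,u},\pi_n)\,du\ge\cpsi(1-\alpha).
\]
Integrate over $\alpha$ and apply Fatou's lemma twice.
\end{proof}

\subsection{Attainment with exact validity}

For the upper bound we use the following conditions.
\begin{itemize}
\item[(R)] The observations $X_1,\dots,X_n$ are independent with a common density $p_\theta>0$. The set $\Theta$ is compact and convex, with nonempty interior. The function $l_\theta(x)=\log p_\theta(x)$ is $C^3$ in $\theta$ on a neighbourhood of $\Theta$. Its derivatives of orders one to three are bounded on $\Theta$ by a function $e(x)$ with $\sup_\theta\E_\theta e(X_1)^k<\infty$ for all $k$. We have $\E_\theta\dot l_\theta=0$, and $\mathcal I(\theta)=\E_\theta\dot l_\theta\dot l_\theta^\top=-\E_\theta\ddot l_\theta$ is continuous and positive definite. For some constants $c,C>0$ and all $\theta,\vartheta\in\Theta$,
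\[
\mathrm{KL}(P_\theta,P_\vartheta)\ge c|\vartheta-\theta|^2,\qquad\Delta(\theta,\vartheta)\le C|\vartheta-\theta|.
\]
Finally, (D) holds at every interior point, and $h$ has at most polynomial growth.
\end{itemize}
For example, the conditions on the model and on $\Delta$ hold for a minimal exponential family, with $\Theta$ a convex body in the interior of the natural parameter space and $\Delta=\sqrt{2\,\mathrm{KL}}$. Discrete families are included.

The likelihood-ratio IM \cite{Martin,MW} has the valid contour
\[
\pi^{\rm LR}_{n,x}(\vartheta)=P_\vartheta\{\Lambda_n(X,\vartheta)\ge\Lambda_n(x,\vartheta)\},
\qquad\Lambda_n(x,\vartheta)=2\max_{\theta\in\Theta}\sum_{i=1}^n\{l_\theta(x_i)-l_\vartheta(x_i)\}.
\]

\begin{theorem}\label{thm:attain}
Assume \textup{(R)}. The following limits hold uniformly for $\theta$ in compact subsets of the interior of $\Theta$.
\begin{enumerate}
\item[(a)] $R_n(\theta,\pi_n^{\rm LR})\to\int_0^1\psi$.
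\item[(b)] There are nonrandomized contours $\pi_n$, valid on $\Theta$ for every $n$, with $R_n(\theta,\pi_n)\to V$.
\end{enumerate}
Thus $V$ is the exact local asymptotic minimax Choquet risk. The likelihood-ratio IM attains it if and only if $\psi$ is convex. This is so for $d=1$ and convex $h$, and never for $d\ge2$.
\end{theorem}

\begin{proof}
Uniform convergence on compact sets follows from convergence along every sequence $\theta_n$ that tends to an interior point. Part (a) therefore follows from Lemma~\ref{lem:lr} and dominated convergence in $\alpha$.

For (b), we first extract a nearly uniform variable from the data by von Neumann's device \cite{vN}. The laws $P_\theta$ are distinct and mutually absolutely continuous, so some event $E$ has $0<P_\theta(E)<1$ for all $\theta$. By Scheff\'e's lemma and compactness, these probabilities stay away from zero and one. For $n\ge5$, set aside $\lfloor\sqrt n\rfloor$ pairs of observations. Each pair with exactly one member in $E$ yields a fair bit, according to which member it is. If $k$ bits result, use them as the binary digits of $\xi_n$. Given $k$, the variable $\xi_n$ is uniform on $\{i2^{-k}:0\le i<2^k\}$. Hence $P_\theta\{\xi_n\le t\}\ge t$ for $t\in[0,1]$, and $\E_\theta\xi_n\to\frac12$ uniformly in $\theta$.

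Let $A_\alpha$ and $r_\alpha$ be the cuts and cut risks of the likelihood-ratio contour computed from the remaining observations. These cuts are independent of $\xi_n$. Fix $m$, and let $O_m$ be the union of the plateau intervals with $j\le m$. For $p\notin O_m$ put $C_p=A_{1-p}$. For $p=a_j+t(b_j-a_j)\in O_m$, put $C_p=A_{1-b_j}$ if $\xi_n\le t$, and $C_p=A_{1-a_j}$ otherwise. In the second case the coverage is at least $a_j+(b_j-a_j)P_\theta\{\xi_n\le t\}\ge p$. The sets $C_p$ are nonempty and increase in $p$. So $\vartheta\mapsto\sup\{1-p:\vartheta\in C_p\}$ is a nonrandomized valid contour. As in Lemma~\ref{lem:plateau}, its risk is
\[
\int_{[0,1]\setminus O_m}r_{1-p}\,dp+\sum_{j\le m}(b_j-a_j)\bigl\{\E_\theta\xi_n\,r_{1-a_j}+(1-\E_\theta\xi_n)\,r_{1-b_j}\bigr\}.
\]
The case $b_j=1$ can occur only when $h$ is bounded. By Lemma~\ref{lem:lr}, the risk therefore converges, uniformly on interior compact sets, to
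\[
V_m=V+\sum_{j>m}\int_{a_j}^{b_j}(\psi-\cpsi).
\]
Since $V_m\to V$, letting $m=m(n)$ tend to infinity slowly enough proves (b). The last assertions follow from Theorem~\ref{thm:lam} and Corollary~\ref{cor:radial}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper has identified the minimax Choquet risk of valid contours as the area under the convexified coverage--risk frontier. The formula holds for symmetric unimodal location and location--scale models and on spheres. Its Gaussian case is the local asymptotic minimax risk in regular models. For a scalar parameter and a convex penalty, it confirms the optimality of the Gaussian, Student and likelihood-ratio contours. For a vector parameter, the Gaussian and likelihood-ratio contours miss the bound, by a factor of at most two.

The contours that do better depend on an auxiliary variable or on fine details of the data. They establish what validity permits, and we do not propose them for routine use. They show that a minimax justification of the Gaussian contour in dimension two or more must impose some requirement beyond validity. One finite-sample question remains open: for Gaussian errors in dimension two, nonrandomized contours approach $V$, but we do not know whether one of them attains it.

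\appendix
\section{Appendix}

The first lemma replaces an external uniform variable by a function of the data. For finitely many atomless laws this idea goes back to \cite{DWW}. We need an exact inequality for all translates and all levels.

\begin{lemma}\label{lem:purify}
Let $\omega(u)=(1+|u|^2)^{-\kappa}$ with $\kappa\in\{0,1\}$. Let $k$ be a probability density on $\R^d$, and let $u\mapsto m_u$ be continuous from $\R^d$ to $L^1(\R^d)$. Suppose that $|m_u(z)|\le\bar m(z-u)$, where $\int(k+\bar m)/\omega<\infty$. For every $\eps>0$ there is a Borel function $\xi:\R^d\to[0,1]$ such that, for all $u$ and all $t\in[0,1]$,
\[
\int\mathbf 1\{\xi(z)\le t\}k(z-u)\,dz\ge t,
\qquad\Bigl|\int\{\tfrac12-\xi(z)\}m_u(z)\,dz\Bigr|\le\eps\,\omega(u).
\]
\end{lemma}

\begin{proof}
Partition $\R^d$ into unit cubes $U_1,U_2,\dots$ with centres $y_i$. For $\eta\in(0,1)$ put $\eta_i=\eta\,\omega(y_i)$. The inequality $1+|x+y|^2\le2(1+|x|^2)(1+|y|^2)$ shows that, for $z\in U_i$, the ratio $\omega(y_i)/\omega(u)$ lies between fixed positive multiples of $\omega(z-u)$ and $1/\omega(z-u)$. So there are constants $c,C>0$, independent of $\eta$ and $u$, with
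\begin{equation}\label{eq:slack}
\sum_i\eta_i\int_{U_i}k(z-u)\,dz\ge c\eta\,\omega(u),
\qquad\sum_i\eta_i\int_{U_i}|m_u|\le C\eta\,\omega(u).
\end{equation}

Let $\chi:\R\to[0,1]$ be Borel with period one and mean $\bar\chi$. Since $\bar\chi=N\int_0^{1/N}\chi(N(z_1-s))\,ds$, every $g\in L^1(\R^d)$ satisfies
\begin{equation}\label{eq:osc}
\Bigl|\int\{\chi(Nz_1)-\bar\chi\}g(z)\,dz\Bigr|\le\sup_{|y|\le1/N}\|g(\cdot+y)-g\|_1 .
\end{equation}
Fix $i$. The functions $\mathbf 1_{U_i}k(\cdot-u)/\omega(u)$ and $\mathbf 1_{U_i}m_u/\omega(u)$ depend continuously on $u$ in $L^1$. They tend to zero in $L^1$ as $|u|\to\infty$, because $1/\omega(u)\le C_i/\omega(z-u)$ for $z\in U_i$. They therefore form a relatively compact set, on which the right side of \eqref{eq:osc} tends to zero uniformly as $N\to\infty$. Choose $N_i$ to make it at most $c\eta\eta_i2^{-i}$ on this set. With $\langle\cdot\rangle$ denoting fractional part, define
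\[
\xi(z)=(\langle N_iz_1\rangle-\eta_i)_+,\qquad z\in U_i .
\]

On $U_i$, the indicator $\mathbf 1\{\xi\le t\}$ is a periodic function of $N_iz_1$ with mean $\min\{1,t+\eta_i\}\ge t+(1-t)\eta_i$. Replace it by this mean in its integral against $k(z-u)$ over $U_i$. If $\eta_i\ge1-t$, the indicator is identically one and there is no error. Otherwise the error is at most $(1-t)c\eta2^{-i}\omega(u)$. Summing over $i$ and using \eqref{eq:slack},
\[
\int\mathbf 1\{\xi(z)\le t\}k(z-u)\,dz\ge t+(1-t)c\eta\,\omega(u)-(1-t)c\eta\,\omega(u)=t.
\]
The periodic mean of $\xi$ on $U_i$ is $(1-\eta_i)^2/2$, which is within $\eta_i$ of $\frac12$. The same replacement bounds the second integral by $(C+c)\eta\,\omega(u)$. Take $\eta$ small.
\end{proof}

The next lemma is a form of the inadmissibility theorems of Stein \cite{Stein} and Brown \cite{Brown}. We include a proof because the rate of improvement is needed.

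\begin{lemma}\label{lem:stein}
Let $Z\sim N_d(u,I_d)$ with $d\ge3$, and put $W=Z-u$. Let $h\ge0$ be continuous, nondecreasing, nonconstant and of at most polynomial growth. For every $r>0$ there are $c>0$ and a continuous map $\delta$ with $|\delta(z)-z|\le r$ such that, for all $u$,
\[
\E_uh(|\delta(Z)-u|)\le\E\,h(|W|)-\frac c{1+|u|^2}.
\]
\end{lemma}

\begin{proof}
For $0<a\le1$ and $b\ge2$, put $s(y)=b+|y|^2$ and $\chi(y)=y/s(y)$. Constants below depend only on $d$ and $h$. The derivatives of $\chi$ of order $k=0,1,2$ are $O(s^{-(k+1)/2})$. The matrix $\chi'$ is symmetric with norm at most $1/s\le1/2$, and $\dv\chi\ge(d-2)/s$. So $y\mapsto y+a\chi(y)$ is a diffeomorphism whose Jacobian determinant lies in $(0,e^{a\dv\chi}]$. Let $\delta$ be its inverse. Then $|\delta(z)-z|\le b^{-1/2}$. The substitution $z=u+w+a\chi(u+w)$ gives
\[
\E_uh(|\delta(Z)-u|)\le\E\bigl[h(|W|)e^{aY}\bigr],
\qquad Y=\dv\chi(u+W)-W^\top\chi(u+W).
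\]

Write $s=s(u)$. For $t\in[0,1]$ we have $s\le2(1+|W|^2)s(u+tW)$. Hence $|Y|\le Cs^{-1/2}(1+|W|)^2$, and Taylor's formula gives
\[
Y=\dv\chi(u)-W^\top\chi(u)-W^\top\chi'(u)W+O\bigl(s^{-3/2}(1+|W|)^5\bigr).
\]
By spherical symmetry,
\[
\E[h(|W|)Y]=-\beta\dv\chi(u)+O(s^{-3/2}),\qquad\beta=\operatorname{Cov}\{h(|W|),|W|^2\}/d>0.
\]
Also $|Y|\le d+|W|$ and $e^{aY}\le1+aY+a^2Y^2e^{|Y|}$. Therefore
\[
\E_uh(|\delta(Z)-u|)-\E\,h(|W|)\le\frac as\bigl\{-\beta(d-2)+Cb^{-1/2}+Ca\bigr\}.
\]
Take $a$ small and $b\ge r^{-2}$ large, and use $s\le b(1+|u|^2)$.
\end{proof}

The last lemma upgrades the Bernstein--von Mises approximation of \cite{MW} to convergence of cut risks. The moment bounds follow the method of \cite{IH}.

\begin{lemma}\label{lem:lr}
Assume \textup{(R)}, and let $\theta_n$ tend to an interior point $\theta_0$. For $\alpha\in(0,1]$,
\[
r_\alpha(\theta_n,\pi_n^{\rm LR})\to\psi(1-\alpha),\qquad r_\alpha(\theta_n,\pi_n^{\rm LR})\le C\alpha^{-1/2},
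\]
with $C$ independent of $n$ and $\alpha$. If $h$ is bounded, the limit also holds for $\alpha=0$. The same conclusions hold when the contour is computed from $n'\ge1$ observations with $n'/n\to1$.
\end{lemma}

\begin{proof}
\emph{Moment bounds.} Under $P_\theta$ put
\[
S_n(\vartheta)=n^{-1/2}\sum_i\{\dot l_\vartheta(X_i)-\E_\theta\dot l_\vartheta\},\qquad Y_n=\sup_{\vartheta\in\Theta}|S_n(\vartheta)|.
\]
For $k>d$, Sobolev's inequality on the convex body $\Theta$ bounds $Y_n^k$ by a constant times $\int_\Theta(|S_n|^k+|S_n'|^k)$. For $k\ge2$, the Marcinkiewicz--Zygmund inequality bounds the expectation of the integrand by a constant times $\E_\theta e(X_1)^k$. So all moments of $Y_n$ are bounded uniformly in $n$ and $\theta$. With $t=\sqrt n|\vartheta-\theta|$, integrating $S_n$ along the segment from $\theta$ to $\vartheta$ gives
\[
\sum_i\{l_\vartheta(X_i)-l_\theta(X_i)\}\le Y_nt-n\,\mathrm{KL}(P_\theta,P_\vartheta)\le Y_nt-ct^2 .
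\]

This has two consequences. First, $\Lambda_n(X,\theta)\le Y_n^2/(2c)$. As this holds under every $\theta\in\Theta$, Markov's inequality gives $\pi^{\rm LR}_{n,x}(\vartheta)\le C_k\Lambda_n(x,\vartheta)^{-k}$ for all $x,\vartheta,k$. Second, $\Lambda_n(X,\vartheta)\ge2(ct^2-Y_nt)$. Together these yield
\begin{equation}\label{eq:tail}
\sup_{\vartheta\in A_\alpha}\sqrt n|\vartheta-\theta|\le C_k'\bigl(Y_n+\alpha^{-1/(2k)}\bigr).
\end{equation}
Take $k$ large, and use the upper bound on $\Delta$ and the polynomial growth of $h$. This proves $r_\alpha\le C\alpha^{-1/2}$. It also shows that, for fixed $\alpha>0$, the worst penalty over $A_\alpha$ is uniformly integrable.

\emph{The limit.} Write $\vartheta=\theta_n+n^{-1/2}\mathcal I(\theta_0)^{-1/2}v$ and $Z_n=\mathcal I(\theta_0)^{-1/2}n^{-1/2}\sum_i\dot l_{\theta_n}(X_i)$. Under $P_{\theta_n}$, Lyapunov's theorem shows that $Z_n$ converges in law to $N_d(0,I_d)$. By Taylor's formula and Chebyshev's inequality,
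\[
\sum_i\{l_\vartheta(X_i)-l_{\theta_n}(X_i)\}=v^\top Z_n-\tfrac12|v|^2+o_P(1)
\]
uniformly for bounded $v$. The maximum likelihood estimates lie in $A_1$, so they are tight in these coordinates by \eqref{eq:tail}. Hence $\Lambda_n(X,\vartheta)=|v-Z_n|^2+o_P(1)$ uniformly for bounded $v$.

At $v=0$ this says that $\Lambda_n(X,\theta_n)$ has a $\chi_d^2$ limit under $P_{\theta_n}$, for every sequence $\theta_n\to\theta_0$. The limit law is continuous, so the distribution functions converge uniformly along every such sequence. It follows that
\[
\pi^{\rm LR}_{n,X}(\vartheta)=1-F(|v-Z_n|)+o_P(1)
\]
uniformly for bounded $v$.

Fix $\alpha\in(0,1]$. In local coordinates the cut is nonempty, and it is bounded in probability by \eqref{eq:tail}. Since $F$ is continuous and strictly increasing, the Hausdorff distance from the cut to the ball of radius $F^{-1}(1-\alpha)$ about $Z_n$ tends to zero in probability. By (D),
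\[
\sup_{\vartheta\in A_\alpha}\sqrt n\,\Delta(\theta_n,\vartheta)=F^{-1}(1-\alpha)+|Z_n|+o_P(1).
\]
Continuity of $h$, uniform integrability and Proposition~\ref{prop:ball} give $r_\alpha\to\psi(1-\alpha)$.

For $\alpha=0$ the cut is $\Theta$. The supremum then tends to infinity by (D), so $r_0\to\sup h=\psi(1)$. Finally, using $n'$ observations multiplies the argument of $h$ by $\sqrt{n/n'}\to1$, which affects neither the bounds nor the limits.
\end{proof}

\end{document}
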